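# THE PRICE OF COMPRESSION IN DIRECTED ADAPTIVE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $N$ agents that track a scalar Gaussian random walk, with increments of standard deviation $\mu\le 1$, from samples in unit-variance Gaussian noise. They communicate over a fixed, strongly connected directed graph that is known to all of them, with $B$ bits per link and iteration. We compare the best steady-state mean-square deviation under this constraint with the best one under unlimited messages. Let $\kappa$ be the largest number of hops needed to return from the head of a link to its tail, so that $\kappa=1$ for undirected graphs. We prove that $O(\log(N/\mu))$ bits keep the ratio at $O(\kappa)$ on every network. Our main result is that this is optimal in the worst case, even for polynomially long messages. For $\mu=N^{-1/4}$, we construct a network on which every strategy, linear or not, loses a factor of order $\kappa$ whenever $B\le cN^{1/16}/\kappa^3$, with $c$ a universal constant. Compression over directed graphs can therefore cause a permanent loss that is polynomial in the network size.

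***Index Terms***— Adaptation and learning, directed graphs, quantization, tracking, information-theoretic lower bounds.

## 1. INTRODUCTION AND RELATED WORK

Adaptive networks follow a drifting parameter by combining streaming data with local exchanges of information [1]. Their links carry finitely many bits, so it is important to know how much of the benefit of cooperation survives compression.

Carpentiero, Matta, and Sayed [2, 3] addressed this question for *directed* graphs with the Adapt-Compress-Then-Combine (ACTC) strategy. For a given network and a sufficiently small step-size, they bound its error by that of uncompressed diffusion plus a loss that decays exponentially with the bit-rate. Later work showed that finitely many bits recover the uncompressed performance to first order in the step-size [4], combined compression with exact diffusion [5], and analyzed time-varying parameters [6]. These results suggest that a few bits are always enough. However, they concern specific algorithms, and they do not compare compressed communication with the best that the network could do. A rate/distortion question of the latter kind was recently posed for decentralized decision-making in [7].

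Lower bounds are available in several neighboring settings. Rate-distortion limits are known for tracking at a fusion center [8] and for computing a prescribed function over a network [9, 10]. For directed graphs, the bound in [11] applies to linear-span algorithms with a given combination matrix. Kuhn and Oshman [12] showed that short messages make counting slow when the directed topology is *unknown*. An adaptive network has time to learn a fixed topology, so this does not imply a steady-state loss.

The closest results for *known* topologies concern sum-networks, where several terminals must each recover the exact sum of all sources [13]. Tripathy and Ramamoorthy [14] used incidence structures to build such networks with capacity far below the min-cut. Separations between OR and SUM circuits [15] have a similar cause. These arguments rely on the exact sum being required. In estimation, any sufficiently well-spread average will do, and different agents may use different ones. Finally, confounding by shared sources is known to slow down social learning when agents announce their own best estimates [16, 17]. There the messages are prescribed, whereas here they can be designed freely.

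This work makes two contributions, collected in Theorem 1. The first is a converse for *all* strategies with fixed-length messages in a Gaussian tracking model, on a fixed network that the designer knows. It shows that one-way links can cause a steady-state loss that polynomially many bits do not remove. The second is a simple strategy that matches the converse up to a universal constant, with messages of logarithmic length.

The main tool for the converse is Lemma 2. It states that random bits placed on a finite plane remain nearly independent along most lines after conditioning on a short message. It builds on the entropic proof of Chang's inequality [18] and is related in spirit to correlation rounding [19], but it uses only a polynomial-size family of subsets. The matching strategy combines clustering in the manner of [20] with modular quantization as in [21].

**Notation**. Random quantities of the tracking model are in boldface. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. The total variation distance is $\mathsf{TV}$, the relative entropy in nats is $\mathsf{KL}$, and $\mathsf H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. We use the standard facts that $\mathsf{TV}\le\mathsf H$, that $\mathsf H^2\le\mathsf{KL}$, and that $\mathsf H^2$ is subadditive over product laws. The symbol $\operatorname{avg}$ denotes a uniform average.

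## 2. MODEL AND ASSUMPTIONS

There are $N\ge2$ agents on a directed graph $G$. We write $\operatorname{dist}(\ell,k)$ for the length of a shortest path from $\ell$ to $k$.

**Assumption 1** (Network)**.** *The graph $G$ is strongly connected and does not change over time.* □

Let $D$ be the diameter of $G$. Its *return length* is

$$\kappa(G)\triangleq\max_{\text{links }\ell\to k}\operatorname{dist}(k,\ell).\tag{1}$$

Thus $\kappa(G)=1$ for undirected graphs, and $\operatorname{dist}(k,\ell)\le\kappa(G)\operatorname{dist}(\ell,k)$ for all $k$ and $\ell$.

**Assumption 2** (Drift and Data)**.** *For some $\mu\in(0,1]$, the parameter and the data of agent $k$ obey*

$$\boldsymbol w^\star_i=\boldsymbol w^\star_{i-1}+\mu\,\boldsymbol\xi_i,\qquad \boldsymbol d_{k,i}=\boldsymbol w^\star_i+\boldsymbol v_{k,i},\qquad i=1,2,\dots,\tag{2}$$

*where $\boldsymbol w^\star_0=0$ and all $\boldsymbol\xi_i$ and $\boldsymbol v_{k,i}$ are independent standard Gaussian scalars.* □

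All agents thus have the same strongly convex quadratic risk. An isolated agent would use a step-size of order $\mu$.

**Assumption 3** (Strategies)**.** *At iteration $i$, agent $k$ observes $\boldsymbol d_{k,i}$, sends $B$ bits on each outgoing link, receives the messages of that iteration, and forms an estimate $\boldsymbol w_{k,i}$. Messages and estimates are arbitrary measurable functions of what the agent has seen so far, and of shared randomness independent of (2). These functions may depend on $G$, $\mu$, $k$, $i$, and the link.* □

Memory and computation are unlimited. The class includes ACTC and classical diffusion, with any combination policy and any step-sizes, provided that their messages occupy at most $B$ bits. Performance is measured by the network mean-square deviation

$$\mathsf{MSD}\triangleq\limsup_{i\to\infty}\frac1N\sum_{k=1}^N\mathbb E\,(\boldsymbol w_{k,i}-\boldsymbol w^\star_{i+1})^2.\tag{3}$$

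Each estimate is scored when it is next used. Scoring it against $\boldsymbol w^\star_i$ would subtract exactly $\mu^2$. We denote by $\mathsf{MSD}_B$ the infimum of (3) over all strategies, and by $\mathsf{MSD}_\infty$ the infimum when messages are unrestricted. In both cases, information travels one hop per iteration.

## 3. THE INCIDENCE NETWORK

Let $q$ be a prime. Suppose that $\mathcal D$ is a family of two-dimensional subspaces of $\mathbb F_q^4$ such that every one-dimensional subspace lies in exactly $m\ge1$ members of $\mathcal D$. We call the elements of $\mathbb F_q^4$ *points*, all affine lines *lines*, and the translates of members of $\mathcal D$ *planes*.

A plane contains $q^2$ points and $q^2+q$ lines. A line $L$ lies in exactly $m$ planes, and any two of them intersect exactly in $L$. The number of lines is $q^3(q^3+q^2+q+1)\in[q^6,2q^6]$.

For every $m_0\in[1,q^2]$, such a family exists with

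$$m_0\le m\le m_0+q+1.\tag{4}$$

To see this, identify $\mathbb F_q^4$ with $\mathbb F_{q^4}$. The group $\mathbb F_{q^4}^\times/\mathbb F_q^\times$ acts transitively on the one-dimensional subspaces, and its order equals their number. Hence each orbit of two-dimensional subspaces covers all one-dimensional subspaces equally often, and at most $q+1$ times. All orbits together cover them $q^2+q+1$ times. It suffices to add orbits until the count reaches $m_0$.

Given an integer $\tau\ge1$, the network has an agent for each point $a$, two agents $P$ and $P'$ for each plane, one or more agents for each line $L$, and a chain $e_1,\dots,e_\tau$. Its links are

$$a\to P\ \ (a\in P),\qquad P\to P',\qquad P'\to L\ \ (L\subset P),\qquad L\to e_1\to\cdots\to e_\tau\to a,\tag{5}$$

where the last group includes all lines $L$ and all points $a$. The network is strongly connected. Every link lies on a cycle of length $\tau+4$, so $\kappa(G)\le\tau+3$. Every agent collects data according to (2).

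## 4. THE PRICE OF COMPRESSION

**Theorem 1** (Worst-Case Compression Loss)**.** *There are universal constants $C,c>0$ such that the following statements hold under Assumptions 1–3.*

*i) Achievability. For every network and every $B\ge12\log_2(N/\mu)$,*

$$\mathsf{MSD}_B\le C\,\min\big\{\kappa(G),\ 1+\mu D\sqrt N\big\}\ \mathsf{MSD}_\infty.\tag{6}$$

*The bound is attained by a strategy in which each agent sends the same message on all its links.*

*ii) Converse. For every integer $\kappa\ge1$, every $\mu\in(0,1]$, and every $N\ge\max\{2,\mu^{-4}\}$, there is a network with $N$ agents and $\kappa(G)\le\kappa$ such that*

$$\mathsf{MSD}_B\ge c\,\kappa\ \mathsf{MSD}_\infty\qquad\text{for all }\ 1\le B\le c\,\mu^{-1/4}\kappa^{-3}.\tag{7}$$

■

The proofs are given in Secs. 6 and 7.

— *A Plateau in the Bit-Rate*. Take $\mu=N^{-1/4}$. The two parts of the theorem give

$$\max_{G:\ \kappa(G)\le\kappa}\ \frac{\mathsf{MSD}_B}{\mathsf{MSD}_\infty}\asymp\kappa\qquad\text{for }\ 15\log_2N\le B\le c\,N^{1/16}\kappa^{-3}.\tag{8}$$

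A single network attains this order throughout the range. On it, going from logarithmically to polynomially many bits improves the optimal error by at most a constant factor. For instance, $\kappa=\lfloor N^{1/96}\rfloor$ gives a loss of order at least $N^{1/96}$ for all $B\le cN^{1/32}$. On undirected graphs, $15\log_2 N$ bits keep the loss bounded.

— *Relation to Small Step-Size Theory*. By (6), the loss is also bounded once $\mu\le1/(D\sqrt N)$. This agrees with the favorable results of [2–4], where the network is fixed before the step-size is made small. Part *ii)* shows that near-optimality of short messages is not uniform over networks, however slow the drift. The loss also affects classical diffusion at machine precision, so it does not show up when ACTC is compared with that strategy.

— *Nature of the Obstruction*. For any one designated agent, $O(\log(N/\mu))$ bits achieve its unrestricted accuracy up to a constant. It suffices to make it the only center in Sec. 6. The converse therefore cannot come from a cut-set bound for an individual agent. The difficulty is that one message must serve many listeners.

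— *Scope*. The converse concerns the worst case over networks, and many directed graphs will have a smaller loss. We determine the height of the plateau but not its length. The exponent $1/16$ is not optimized, while $O(N\log(N/\mu))$ bits always suffice for a bounded loss, because every agent can then be its own center.

## 5. ILLUSTRATIVE EXAMPLE

Suppose that each point holds one sample with mean $w$ and unit variance, and that each plane reports the exact sum of its $q^2$ samples. The planes heard by a line $L$ cover $q+m(q^2-q)$ distinct samples, which is about $mq^2$.

The $m$ reports have mean $q^2w$ and covariance matrix $(q^2-q)I_m+q\mathbb 1_m\mathbb 1_m^\top$, where $\mathbb 1_m$ is the all-ones vector. Their Fisher information about $w$ is

$$\frac{m\,q^4}{q^2-q+mq}\le q^3.\tag{9}$$

For $m\gg q$, most of the information is lost, because the $q$ samples on $L$ are counted $m$ times. One more number, the sum along $L$, would repair the loss. However, each plane serves $q^2+q$ lines, and each of them needs a different number.

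In this example, shifting all samples by $\beta$ has the same effect on the reports as shifting only the samples on $L$ by $q\beta$. The converse shows that an approximate version of this identity holds for arbitrary short messages.

## 6. PROOF OF ACHIEVABILITY

### 6.1. The unrestricted benchmark

Both proofs use the following decomposition of a time window. Fix $i\ge r\ge1$, and set $\boldsymbol\vartheta=\boldsymbol w^\star_i-\boldsymbol w^\star_{i-r}$ and $g=(1/r,2/r,\dots,1)$. The vector $(\boldsymbol w^\star_{i-r+j}-\boldsymbol w^\star_{i-r})_{j=1}^r$ is the sum of $\boldsymbol\vartheta g$ and a Gaussian bridge independent of $\boldsymbol\vartheta$. Let $\boldsymbol v_k$ be the noise vector of agent $k$ in this window, and put

$$\boldsymbol y_k=\boldsymbol\vartheta\|g\|+\langle\boldsymbol v_k,g\rangle/\|g\|,\qquad\|g\|^2\le r.\tag{10}$$

Let $\mathcal A$ collect all variables up to time $i-r$, the shared randomness, the bridge, and the components of all $\boldsymbol v_k$ orthogonal to $g$. Then $\mathcal A$ is independent of $(\boldsymbol\vartheta,\boldsymbol y_1,\dots,\boldsymbol y_N)$. The data of agent $k$ up to time $i$ are a function of $\mathcal A$ and $\boldsymbol y_k$.

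Let $n_k(r)$ be the number of agents $\ell$ with $\operatorname{dist}(\ell,k)\le r$, and define

$$r_k\triangleq\min\{r\ge1:\ \mu^2r^2n_k(r)\ge1\}.\tag{11}$$

Note that $1/(\mu\sqrt N)\le r_k\le\lceil1/\mu\rceil$.

If $r_k\ge2$, use the window $r=r_k-1$. Given $\mathcal A$, the estimate $\boldsymbol w_{k,i}$ depends on at most $n_k(r)$ of the variables (10). The posterior variance of $\boldsymbol\vartheta$ given these variables is at least

$$\big(1/(r\mu^2)+r\,n_k(r)\big)^{-1}\ge r\mu^2/2.$$

The next increment of the parameter adds $\mu^2$ to the error, which also covers the case $r_k=1$. Therefore

$$\mathsf{MSD}_\infty\ge\frac{\mu^2}2\operatorname{avg}_k r_k.\tag{12}$$

### 6.2. The strategy

Let $U_k=\{\ell:\operatorname{dist}(\ell,k)\le r_k\}$. Scan the agents in nondecreasing order of $r_k$. Declare $k$ a *center* if $U_k$ is disjoint from the sets of all previous centers.

For every $k$, some center $o$ has $r_o\le r_k$ and $U_o\cap U_k\ne\emptyset$. Going from $o$ to $k$ through a common element gives $\operatorname{dist}(o,k)\le\kappa(G)r_o+r_k$. Also, $\operatorname{dist}(o,k)\le D\le\mu D\sqrt N\,r_k$. Hence

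$$\rho_k\triangleq\min_{\text{centers }o}\big(r_o+\operatorname{dist}(o,k)\big)\le\min\{\kappa(G)+2,\ 1+\mu D\sqrt N\}\,r_k.\tag{13}$$

Assign $k$ to a minimizing center, breaking ties by a fixed order. By the triangle inequality, every agent on a shortest path from that center to $k$ is assigned to the same center.

Each agent transmits at most two numbers per iteration.

1. Inside $U_o$, use a shortest-path tree directed toward $o$. At iteration $t+r_o-h$, an agent at depth $h\ge1$ sends the average of the time-$t$ samples in its subtree. This is a convex combination of its own sample and the values received from its children.
2. The resulting average over $U_o$ is relayed along shortest paths to the agents assigned to $o$. It reaches agent $k$ by iteration $t+\rho_k$.

At iteration $i$, agent $k$ outputs the mean of these averages over the $r_o$ times $t\in(i-\rho_k-r_o,\ i-\rho_k]$. Without quantization, its mean-square error is at most

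$$2\rho_k\mu^2+\frac1{r_o|U_o|}\le3\rho_k\mu^2,\tag{14}$$

where we used (11) for the center $o$.

To quantize, put $\Delta=\mu/N$. Choose $\Gamma\in[4(N/\mu)^2,8(N/\mu)^2]$ such that $\Gamma/\Delta$ is a power of two. A number $y$ is sent as $\lfloor y/\Delta\rfloor$ modulo $\Gamma/\Delta$. The receiver selects the multiple of $\Delta$ with this residue that is closest to its own current sample. Two such residues take at most $12\log_2(N/\mu)$ bits.

Let $Z$ be the maximum of $|\boldsymbol d_{\ell,t}-\boldsymbol w^\star_{i+1}|$ over all agents and all $t\in(i-2\rho_k,i]$. If $Z\le\Gamma/8$, induction along the paths shows that every decoding involved in $\boldsymbol w_{k,i}$ is correct. The accumulated rounding error is then at most $2N\Delta=2\mu$.

In every case, the output is within $\Gamma/2+Z$ of $\boldsymbol w^\star_{i+1}$. Since $\rho_k\le N+\lceil1/\mu\rceil$, the variable $Z$ is the largest modulus of $O(N^2/\mu)$ centered Gaussian variables of variance $O(N)$. Thus

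$$\mathbb E\big[(\Gamma/2+Z)^2;\ Z>\Gamma/8\big]\lesssim\mathbb E Z^4/\Gamma^2\lesssim\mu^3.$$

The error of agent $k$ is therefore $O(\rho_k\mu^2)$. Together with (12) and (13), this proves (6). ■

## 7. PROOF OF THE CONVERSE

Throughout this section, $q\ge3$ and $\lambda\triangleq\ln q$. We first study independent bits $x_a\in\{-1,1\}$ placed at the points, and return to Gaussian data in Sec. 7.4. For a law $\nu$ on such bits, $\nu_U$ is the marginal law of $x_U=(x_a)_{a\in U}$. We denote the uniform law by $\mathsf U$. Subadditivity of entropy gives, for disjoint sets $U_j$,

$$\sum_j\mathsf{KL}(\nu_{U_j}\|\mathsf U)\le\mathsf{KL}(\nu\|\mathsf U).\tag{15}$$

### 7.1. Conditioning leaves most lines nearly independent

In the next two lemmas, $P$ is a plane, and $\nu$ is the uniform law on $\{-1,1\}^P$ conditioned on an event of probability $e^{-\sigma}$. In particular, $\mathsf{KL}(\nu\|\mathsf U)=\sigma$.

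**Lemma 1** (Approximate Bessel Inequality)**.** *For disjoint sets $U_j\subset P$ and any function $h$ with $|h|\le1$,*

$$\sum_j\operatorname{Var}_\nu\big(\mathbb E_\nu[h\mid x_{U_j}]\big)\lesssim(\sigma+\lambda)\,\lambda\,\big(\mathbb E_\nu h^2+q^{-2}\big).\tag{16}$$

*Proof.* The square root of the left side is a seminorm in $h$, which we denote by $[h]$. Let $W$ be an event with $w=\nu(W)>0$, and let $\nu^W$ be $\nu$ conditioned on $W$. For any set $U$,

$$\operatorname{Var}_\nu\big(\nu(W\mid x_U)\big)\le4\,\mathbb E_\nu\Big(\sqrt{\nu(W\mid x_U)}-\sqrt w\Big)^2=4w\,\mathsf H^2(\nu^W_U,\nu_U).$$

By the triangle inequality, the last expression is at most $8w\big(\mathsf{KL}(\nu^W_U\|\mathsf U)+\mathsf{KL}(\nu_U\|\mathsf U)\big)$. Since $\mathsf{KL}(\nu^W\|\mathsf U)=\sigma+\ln(1/w)$, inequality (15) yields

$$[1_W]^2\le8w\big(2\sigma+\ln(1/w)\big)\le16(\sigma+\lambda)\,w+8q^{-2}.$$

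Here we used $w\ln(q^{-2}/w)\le q^{-2}$.

For $0\le h\le1$, write $h=\int_0^11_{\{h>t\}}\,dt$ and set $w(t)=\nu(h>t)$. Then

$$[h]\lesssim\sqrt{\sigma+\lambda}\int_0^1\sqrt{w(t)}\,dt+q^{-1}.$$

The Cauchy–Schwarz inequality gives

$$\Big(\int_0^1\sqrt{w(t)}\,dt\Big)^2\le\int_0^1(t+q^{-2})\,w(t)\,dt\int_0^1\frac{dt}{t+q^{-2}}\le3\lambda\,\big(\mathbb E_\nu h^2+q^{-2}\big).$$

A general $h$ is handled by splitting it into its positive and negative parts. ∎

**Lemma 2** (Near-Independence Along Lines)**.** *The means $b_a=\mathbb E_\nu x_a$ satisfy $\sum_{a\in P}b_a^2\le2\sigma$. Moreover,*

$$\sum_{L\subset P}\mathsf{KL}\Big(\nu_L\,\Big\|\,\bigotimes_{a\in L}\nu_a\Big)\lesssim(\sigma+\lambda)^2\lambda.\tag{17}$$

Applying (15) to each class of parallel lines would give only the bound $(q+1)\sigma$. The converse depends on removing this factor $q$.

*Proof.* Order the points, and let $h_a=\mathbb E_\nu[x_a\mid x_{<a}]$. Jensen's inequality, Pinsker's inequality, and the chain rule give

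$$\sum_ab_a^2\le\sum_a\mathbb E_\nu h_a^2\le2\sigma.\tag{18}$$

Let $L_{<a}$ be the set of points of $L$ that precede $a$. By the chain rule, the left side of (17) is the following sum of mutual informations under $\nu$:

$$\sum_{a\in P}\ \sum_{L\subset P:\ a\in L}I(x_a;x_{L_{<a}}).$$

For a fixed $a$, the sets $L_{<a}$ are disjoint, because two lines through $a$ have no other common point.

Suppose first that $|b_a|\le1/2$. Bounding relative entropy by chi-square divergence gives

$$I(x_a;x_{L_{<a}})\le\frac{\operatorname{Var}_\nu\big(\mathbb E_\nu[x_a\mid x_{L_{<a}}]\big)}{1-b_a^2}\le\frac43\operatorname{Var}_\nu\big(\mathbb E_\nu[h_a\mid x_{L_{<a}}]\big).$$

We sum over $L$ using Lemma 1, and then over $a$ using (18). These points contribute $O\big((\sigma+\lambda)\lambda(\sigma+1)\big)$.

By (18), at most $8\sigma$ points have $|b_a|>1/2$. For each of them, we use $I(x_a;x_U)\le\mathbb E_\nu\mathsf{KL}(\nu_{U\mid x_a}\|\mathsf U)$ and apply (15) to $\nu$ conditioned on $x_a$. The sum over $L$ is then at most $\sigma+\ln2$. These points contribute $O(\sigma(\sigma+1))$. ∎

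### 7.2. A bias on one line imitates a bias on the whole plane

Set

$$\beta\triangleq q^{-3/2}/100,\qquad\delta\triangleq q\beta.\tag{19}$$

Let $f$ be a function on $\{-1,1\}^P$, and let $L\subset P$ be a line. For $x\in\{-1,1\}^L$, consider the law of $f$ when $x_L=x$ and the bits outside $L$ are independent with mean $\beta$. Let $R^\beta_L(x)$ be the vector of square roots of its probabilities. Define $R^0_L(x)$ in the same way with mean zero.

Let $x$ be uniform on $\{-1,1\}^L$. Obtain $x'$ from $x$ by resetting each entry to $+1$, independently with probability $\delta$. The entries of $x'$ are independent with mean $\delta$, so $x'$ has density $\phi(x')=\prod_{a\in L}(1+\delta x'_a)$ with respect to $\mathsf U$.

**Lemma 3** (Imitation)**.** *If $f$ takes at most $e^S$ values and $S\ge\lambda$, then*

$$\operatorname{avg}_{L\subset P}\ \mathbb E\Big[\|R^\beta_L(x)-R^0_L(x')\|^2;\ \phi(x')\le2\Big]\lesssim\frac S{q^{3/2}}+\frac{S^2\lambda}{q^2}.\tag{20}$$

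*Proof.* Let $z$ be the value of $f$ on uniform bits, and let $p(z)$ be its probability. Let $\nu^z$ be the conditional law of the bits given $z$, with means $b_a(z)$. Lemmas 1 and 2 apply to $\nu^z$ with $\sigma(z)=\ln(1/p(z))$. Since $\mathbb P(\sigma(z)>S+t)\le e^{-t}$, we have $\mathbb E\,\sigma(z)^2\lesssim S^2$.

For $|b|\le1$ and $s=\pm1$, write $\sqrt{1+bs}=\alpha(b)+\gamma(b)s$. Then $\alpha^2+\gamma^2=1$, $2\alpha\gamma=b$, and $\alpha\ge1/\sqrt2$. It follows that $|\gamma(b)|\le|b|$ and $|\gamma(b)-b/2|=|\gamma|(1-\alpha)\le b^2$. Define vectors $u_a$ and $\bar u$, indexed by $z$, through

$$u_a(z)=\sqrt{p(z)}\,\gamma(b_a(z)),\qquad\bar u(z)=\frac\beta2\sqrt{p(z)}\sum_{a\in P}b_a(z).$$

By Lemma 2, $\sum_a\|u_a\|^2\lesssim S$.

*Step 1: $R^0_L$ is nearly affine.* We claim that, for some vectors $u_L$ not depending on $x$,

$$R^0_L(x)=u_L+\sum_{a\in L}u_ax_a+\varrho_L(x),\qquad\operatorname{avg}_L\mathbb E\|\varrho_L(x)\|^2\lesssim\frac{S^2\lambda}{q^2}.\tag{21}$$

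By Bayes' rule, entry $z$ of $R^0_L(x)$ is $\sqrt{p(z)\,2^q\nu^z_L(x)}$. Replace it by

$$\sqrt{p(z)}\prod_{a\in L}(\alpha_a+\gamma_ax_a),$$

where $\alpha_a=\alpha(b_a(z))$ and $\gamma_a=\gamma(b_a(z))$. The mean-square error of this replacement is $\sum_zp(z)\,\mathsf H^2(\nu^z_L,\bigotimes_{a\in L}\nu^z_a)$. By (17), its average over the $q^2+q$ lines is $O(S^2\lambda/q^2)$.

Now expand the product. Its terms of degree at least two have total squared norm at most $\sum_{a\ne a'\in L}\gamma_a^2\gamma_{a'}^2$. The coefficient of $x_a$ is $\gamma_a\prod_{a'\ne a}\alpha_{a'}$, and

$$\Big(1-\prod_{a'\ne a}\alpha_{a'}\Big)^2\le1-\prod_{a'\ne a}\alpha_{a'}^2\le\sum_{a'\ne a}\gamma_{a'}^2.$$

Keeping only the constant term and $\sum_a\gamma_ax_a$ thus costs at most $2\sum_{a\ne a'\in L}\gamma_a^2\gamma_{a'}^2$. Each pair of points lies on one line, so the sum of these costs over $L$ is at most $2(\sum_a\gamma_a^2)^2\le8\sigma(z)^2$. Averaging over $z$ proves (21).

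*Step 2: biasing the bits outside $L$ adds nearly $\bar u$.* We claim that

$$\operatorname{avg}_L\mathbb E\|R^\beta_L(x)-R^0_L(x)-\bar u\|^2\lesssim S^2/q^2.\tag{22}$$

All expectations in this step are under uniform bits. Put

$$\Lambda=\prod_{a\in P\setminus L}(1+\beta x_a),\qquad\bar\Lambda=\mathbb E[\Lambda\mid z,x_L],\qquad T=\frac1q\sum_{a\in P}x_a.$$

Entry $z$ of $R^\beta_L(x)$ is $\sqrt{\bar\Lambda}$ times entry $z$ of $R^0_L(x)$. Hence entry $z$ of the vector in (22) equals

$$R^0_L(x)_z\Big(\sqrt{\bar\Lambda}-1-\frac\delta2\,\mathbb E[T\mid z]\Big)+\Big(R^0_L(x)_z-\sqrt{p(z)}\Big)\frac\delta2\,\mathbb E[T\mid z].\tag{23}$$

For the second term, note that $\mathbb E[T\mid z]^2\le\sum_ab_a(z)^2\le2\sigma(z)$. Applying (15) to each parallel class gives $\operatorname{avg}_L\mathsf H^2(\nu^z_L,\mathsf U)\le\sigma(z)/q$. The averaged squared norm of this term is therefore $O(\delta^2S^2/q)=O(S^2/q^2)$.

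The expected squared norm of the first term is the second moment of the expression in parentheses. We split that expression into three pieces:

$$\Big(\sqrt{\bar\Lambda}-1-\frac{\bar\Lambda-1}2\Big)+\frac12\,\mathbb E[\Lambda-1-\delta T\mid z,x_L]+\frac\delta2\big(\mathbb E[T\mid z,x_L]-\mathbb E[T\mid z]\big).$$

The first piece has modulus at most $(\bar\Lambda-1)^2/2$. Bonami's inequality [22, Ch. 9] states that $\|F\|_4^2\le\sum_U3^{|U|}\widehat F(U)^2$ for a function $F$ of uniform bits with Fourier coefficients $\widehat F(U)$. Thus

$$\mathbb E(\bar\Lambda-1)^4\le\mathbb E(\Lambda-1)^4\le(e^{3\delta^2}-1)^2\lesssim q^{-2}.$$

For the second piece, expanding $\Lambda$ gives

$$\mathbb E(\Lambda-1-\delta T)^2\le q\beta^2+e^{\delta^2}-1-\delta^2\lesssim q^{-2}.$$

For the third piece, apply Lemma 1 to $\nu^z$, with $h=T/q$ and the $q$ lines of a parallel class. Averaging over classes and over $z$ gives

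$$\operatorname{avg}_L\mathbb E\big(\mathbb E[T\mid z,x_L]-\mathbb E[T\mid z]\big)^2\lesssim\frac\lambda q\,\mathbb E\big[(\sigma(z)+\lambda)(T^2+1)\big]\lesssim\frac{S\lambda}q.$$

The last step uses the Cauchy–Schwarz inequality and $\mathbb ET^4\le3$. Since $\delta^2\le1/q$ and $\lambda\le S$, this proves (22).

*Step 3: biasing the bits on $L$ adds nearly the same vector.* We claim that

$$\operatorname{avg}_L\mathbb E\Big\|\sum_{a\in L}u_a(x'_a-x_a)-\bar u\Big\|^2\lesssim\frac S{q^{3/2}}+\frac{S^2}{q^2}.\tag{24}$$

The variables $x'_a-x_a$ are independent, with mean $\delta$ and variance at most $2\delta$. Their fluctuations contribute at most $(2\delta/q)\sum_{a\in P}\|u_a\|^2\lesssim Sq^{-3/2}$.

A uniformly chosen line of $P$ contains a given point with probability $1/q$, and a given pair with probability $1/(q^2+q)<q^{-2}$. The covariance matrix of its indicator vector is therefore at most $q^{-1}$ times the identity. Hence

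$$\operatorname{avg}_L\Big\|\delta\sum_{a\in L}u_a-\beta\sum_{a\in P}u_a\Big\|^2\le\frac{\delta^2}q\sum_{a\in P}\|u_a\|^2\lesssim\frac S{q^2}.$$

Finally, $\|\beta\sum_{a\in P}u_a-\bar u\|^2\le\beta^2\,\mathbb E\big(\sum_ab_a(z)^2\big)^2\lesssim S^2/q^3$. This proves (24).

To conclude, use (21) to write

$$R^\beta_L(x)-R^0_L(x')=\big(R^\beta_L(x)-R^0_L(x)-\bar u\big)+\Big(\bar u-\sum_{a\in L}u_a(x'_a-x_a)\Big)+\varrho_L(x)-\varrho_L(x').$$

We have $\mathbb E[\|\varrho_L(x')\|^2;\ \phi(x')\le2]\le2\,\mathbb E\|\varrho_L(x)\|^2$. The bound (20) now follows from (21), (22), and (24). ∎

### 7.3. Most lines cannot detect the bias

**Proposition 1** (One-Shot Converse)**.** *There is a universal $c_0\in(0,1/4]$ with the following property. Suppose that*

$$S\ge\lambda,\qquad q\lambda\le m\le c_0\,q^{3/2}/S.\tag{25}$$

*For each plane $P$, let $f_P$ be a function of $x_P$ with at most $e^S$ values. Let $Q_L^t$ be the joint law of $(f_P)_{P\supset L}$ when all bits are independent with mean $t$. Then*

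$$\operatorname{avg}_L\mathsf{TV}(Q_L^{\beta},Q_L^{-\beta})\le1/4,\tag{26}$$

*where the average is over all lines of $\mathbb F_q^4$.*

*Proof.* Let $Q_L^{t,t'}$ be the joint law when the bits on $L$ have mean $t$ and the others have mean $t'$. We pass through the sequence

$$Q_L^{\beta,\beta},\qquad Q_L^{0,\beta},\qquad Q_L^{\delta,0},\qquad Q_L^{0,0}.$$

The chi-square divergence between $q$ independent bits of mean $\delta$ and uniform bits is $(1+\delta^2)^q-1\le2\cdot10^{-4}$. The same bound holds for mean $\beta$. The first and last steps therefore cost at most $0.01$ each in total variation. Also, $\mathbb P(\phi(x')>2)\le2\,\mathbb E_{\mathsf U}(\phi-1)_+\le0.02$.

For the middle step, the sets $P\setminus L$ with $P\supset L$ are disjoint. The messages are thus independent given the bits on $L$. Couple these bits by one pair $(x,x')$, common to all $m$ planes. Let $E(P,L)$ be the expectation in (20) for $f=f_P$. Convexity of $\mathsf{TV}$ and subadditivity of $\mathsf H^2$ give

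$$\mathsf{TV}(Q_L^{0,\beta},Q_L^{\delta,0})\le0.02+\Big(\sum_{P\supset L}E(P,L)\Big)^{1/2}.$$

Counting incident pairs in two ways and using Lemma 3, we obtain

$$\operatorname{avg}_L\sum_{P\supset L}E(P,L)=m\,\operatorname{avg}_P\operatorname{avg}_{L\subset P}E(P,L)\lesssim\frac{mS}{q^{3/2}}\Big(1+\frac{S\lambda}{\sqrt q}\Big).$$

By (25), $S\lambda\le\sqrt q$, so the right side is at most $2c_0$. For small $c_0$, it follows that $\operatorname{avg}_L\mathsf{TV}(Q_L^\beta,Q_L^0)\le1/8$. Replacing each $f_P(x)$ by $f_P(-x)$ gives the same bound for $-\beta$, and (26) follows. ∎

### 7.4. From one shot to steady state

We now prove part *ii)* of Theorem 1. If $\kappa\le3$, or if the range of $B$ in (7) is empty, a complete graph will do, since $\mathsf{MSD}_B\ge\mathsf{MSD}_\infty$ and we may take $c\le1/3$. Otherwise, put $\tau=\kappa-3\ge\kappa/4$, and fix any $B$ in that range.

*Choice of the network.* Let $C_0=500^2$, and let $q$ be the largest prime with $C_0\tau^2q^3\ln q\le\mu^{-2}$. Such a prime exists when $c$ is small. By Bertrand's postulate,

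$$C_0\tau^2q^3\lambda\le\mu^{-2}\le16\,C_0\tau^2q^3\lambda.\tag{27}$$

The restriction on $B$ says that $\mu^{-2}\ge(B\kappa^3/c)^8$. For $c\le1/(16C_0)$, it implies $q^3\lambda\ge(B\kappa^3/c)^7$. Taking $c$ small makes $q$ large enough that $\sqrt q\ge\lambda^{15}$, and then

$$\sqrt q/\lambda^2\ge(q^3\lambda)^{1/7}\ge B\kappa^3/c.\tag{28}$$

In particular, $m_0=\tau^2q\lambda\le q^2$. By (4), we can choose $m\in[m_0,3m_0]$. Put $S=B\tau+\lambda\le2B\tau\lambda$. By (28),

$$mS\le6B\tau^3q\lambda^2\le6c\,q^{3/2},$$

so (25) holds for $c\le c_0/6$.

Consider the network (5). The number of agents that are not line agents, divided by the number of lines, is at most

$$\frac{q^4+\tau}{q^6}+\frac{2m}{q^2}\le\frac{4m}{q^2}\le\frac1\tau.\tag{29}$$

With one agent per line, there are at most $4q^6\le\mu^{-4}\le N$ agents. Add copies of line agents until there are exactly $N$, keeping the numbers of copies of different lines within one of each other. The resulting network depends only on $\kappa$, $\mu$, and $N$.

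*Unrestricted messages.* At the end of iteration $i$, a line agent can know the time-$(i-2)$ samples of $q+m(q^2-q)\ge mq^2/2$ points. By (27), their average has error at most $3\mu^2+2/(mq^2)\lesssim\mu^2$. Every other agent can copy such an estimate with an additional delay of $O(\tau)$, and so has error $O(\tau\mu^2)$. In view of (29),

$$\mathsf{MSD}_\infty\lesssim\mu^2.\tag{30}$$

*Messages of $B$ bits.* Fix any strategy and any $i\ge\tau$. Use the decomposition of Sec. 6.1 with $r=\tau$. Condition on $\mathcal A$ and on $|\boldsymbol\vartheta|$, and restrict attention to the event

$$\mu\sqrt\tau/2\le|\boldsymbol\vartheta|\le\mu\sqrt\tau,\tag{31}$$

which has probability greater than $1/4$. The sign $\boldsymbol s$ of $\boldsymbol\vartheta$ remains uniform. Given $\boldsymbol s$, the variables $\boldsymbol y_k$ are independent Gaussians with unit variance and mean $\boldsymbol s\theta$, where by (27)

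$$\theta=|\boldsymbol\vartheta|\,\|g\|\le\tau\mu\le\frac\beta{5\sqrt\lambda}.\tag{32}$$

No message sent by a line agent during the window can affect a message sent by $e_\tau$ during the window. Hence the $B\tau$ bits sent on $P\to P'$ during the window depend only on the variables $\boldsymbol y_a$ with $a\in P$, on $\boldsymbol y_P$, and on $\boldsymbol y_{e_1},\dots,\boldsymbol y_{e_\tau}$. The estimate of an agent for line $L$ is a function of these bits for $P\supset L$, the variables $\boldsymbol y_{P'}$ for $P\supset L$, and its own variable.

We make two changes to this experiment.

First, replace $\boldsymbol y_k$ by an independent standard Gaussian for every agent that is not a point. A given line estimate involves at most $2m+\tau+1\le q^2$ of these variables. By Pinsker's inequality, its law given $\boldsymbol s$ changes by at most $\theta q/2\le1/16$ in total variation.

Second, reduce the variables at the points to bits. The law of $\boldsymbol t_a=|\boldsymbol y_a|$ does not depend on $\boldsymbol s$. Given $\boldsymbol t_a$ and $\boldsymbol s$, the sign of $\boldsymbol y_a$ has mean $\boldsymbol s\tanh(\theta\boldsymbol t_a)$. Independently for each point, draw a bit $\boldsymbol x_a$ with mean $\boldsymbol s\beta$. Also draw a bit $\boldsymbol\epsilon_a$, using only $\boldsymbol t_a$, with mean $\min\{1,\tanh(\theta\boldsymbol t_a)/\beta\}$. Replace $\boldsymbol y_a$ by $\boldsymbol x_a\boldsymbol\epsilon_a\boldsymbol t_a$.

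By (32), this replacement preserves the conditional law whenever $\boldsymbol t_a\le5\sqrt\lambda$. The probability that some point violates this inequality is at most $2q^4e^{-8\lambda}\le1/16$.

In the modified experiment, condition further on all $\boldsymbol t_a$, all $\boldsymbol\epsilon_a$, and the variables of the agents that are not points. These are jointly independent of $(\boldsymbol s,\boldsymbol x)$. The bits sent on $P\to P'$ become a deterministic function $f_P(\boldsymbol x_P)$ with at most $2^{B\tau}\le e^S$ values. Each estimate for line $L$ becomes a function of $(f_P)_{P\supset L}$.

By Proposition 1, any choice of one test of $\boldsymbol s$ per line has average error probability at least $(1-1/4)/2=3/8$. Undoing the two changes leaves an average error probability of at least $1/4$ in the original experiment.

For each line, take its agent $k$ with the smallest mean-square error, and test $\boldsymbol s$ by the sign of $\boldsymbol w_{k,i}-\boldsymbol w^\star_{i-\tau}$. Whenever this test errs, $|\boldsymbol w_{k,i}-\boldsymbol w^\star_i|\ge|\boldsymbol\vartheta|$. By (31), the average of $\mathbb E(\boldsymbol w_{k,i}-\boldsymbol w^\star_i)^2$ over these agents is at least

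$$\frac14\cdot\frac14\cdot\frac{\tau\mu^2}4=\frac{\tau\mu^2}{64}.$$

The numbers of copies of different lines differ by at most a factor of two, and line agents form at least half of the network. Scoring against $\boldsymbol w^\star_{i+1}$ only increases the error. Since the strategy and $i\ge\tau$ were arbitrary,

$$\mathsf{MSD}_B\ge\frac{\tau\mu^2}{256}\ge\frac{\kappa\mu^2}{1024}.\tag{33}$$

Comparing (33) with (30), and decreasing $c$ if necessary, proves (7). ■
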